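# The Price of Sharing Encoders in Decentralized Multimodal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decentralized multimodal learning lets clients with different sensors collaborate by training one shared encoder per modality and one private head per client. However, the features that a modality should supply depend on which other modalities are present, so a narrow shared encoder may not exist. We determine how wide it must be under the squared loss, for arbitrary nonlinear encoders and inputs of any dimension. For $N$ clients, $M$ modalities with signal-to-noise ratio at most $\kappa$, and excess risk $\varepsilon$, the worst-case width is, up to a constant factor, $\min\{N,\exp(\Theta(\min\{M,\sqrt{\kappa M}\log(1/\varepsilon)\}))\}$. If each modality is instead available independently with probability $p$, the required width is polynomial in $M$, with exponent asymptotic to $(1-p)\kappa\log^2(1/\varepsilon)/16$. For weakly dependent modalities, we find the exact limiting minimax loss, which is a staircase of Chebyshev values. The lower bounds extend to attention and to every other fusion rule acting on finite-precision embeddings. Finally, we show that a cellular sheaf placed on the encoders, rather than on the heads, removes the loss while exchanging one feature per shared modality.

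**Index Terms**—Decentralized learning, multimodal federated learning, missing modalities, cellular sheaves, minimax bounds.

## I. Introduction

Edge devices observe their environment through cameras, LiDAR, GPS and radio measurements, and few devices carry every sensor. Multimodal federated learning lets such devices train together. A common design assigns one encoder to each modality, shares it among the clients holding that modality, and keeps only a small head private. Ghalkha, Tian, Ben Issaid and Bennis [1] develop a serverless version. They regard every combination of modalities as its own task, average the encoders over modality subgraphs, and couple the heads through a learned cellular sheaf, following [2].

This design presumes that one narrow embedding of a modality can serve every combination in which it appears. That is not automatic. In beam prediction, a camera used alone should report where the drone is. Next to a GPS receiver it should report what corrects the GPS error, and next to a radar it should report something else. With $M$ modalities, an encoder may face $2^{M-1}$ such demands. If they conflict, the resulting negative transfer survives unlimited data and every way of training or coupling the heads. We ask how wide the encoders must be for this loss to be small.

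Several lines of work come close to this question. The theory of shared representations starts from the assumption that a low-dimensional common representation exists [3]. Recent multimodal work shares only parts of each embedding [4], or bounds the error of particular training schemes [5], [6]. NeuMiss [7] approximates the predictors for all missingness patterns by a Neumann series, but its layers see the pattern and mix the raw inputs. Distributed dimension reduction treats a fixed set of sensors [8], and robust distributed source coding treats sensor failures for particular sources [9]. With noiseless linear sensors, exact recovery from subsets leads to monotone span programs, for which exponential size bounds are known [10], as well as bounds for an approximate version [11]. To our knowledge, no earlier work determines the encoder width at a finite noise level.

In this work, we answer the question in three regimes. The contributions are as follows.

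- **Arbitrary modality sets.** At fixed noise level and accuracy, width $e^{\Theta(\sqrt M)}$ is sufficient and, in the worst case, necessary. For networks with up to $e^{c\sqrt M}$ clients, sharing may save only a constant factor over concatenating all private encoders (Theorem 1).
- **Independent availability.** Polynomial width suffices, and we find its exponent with the sharp leading constant (Theorem 2).
- **Weak dependence.** We compute the limiting minimax loss exactly. In particular, late fusion of unimodal predictors is minimax optimal among all encoders of width $o(M)$ (Theorem 3).
- **Sheaf coupling.** Replacing equality of encoders by consistency in a suitable sheaf gives zero loss with one feature per modality (Theorem 4).

Several tools are borrowed. We use the projection calculus of additive models [12], polynomial approximation as a source of width bounds [13], a Fisher-information argument from distributed estimation [14], [15], and Agmon's weighted energy method [16]. The subset lattice in our first hard instance also underlies learning graphs [17].

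Section II formulates the problem, and Section III presents the constructions. Section IV states the results. Section V analyzes two sensing scenarios that attain the bounds, and Section VI concludes. Proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Multimodal Learning with Shared Encoders

Consider $N$ clients on a graph $\mathcal G$ and modalities $X_1,\dots,X_M$. Client $i$ observes the modalities in $\mathcal M_i\subseteq[M]$ and predicts a real label $Y$ with $\mathbb EY=0$ and $\mathbb EY^2=1$. All clients draw from one joint distribution, so modality availability is the only heterogeneity. Vector labels can be handled coordinatewise. Logarithms are natural.

We work in the Hilbert space of centered random variables with $\|f\|^2=\mathbb Ef^2$. Let $\mathcal H_k$ be the subspace of functions of $X_k$, and let $\Pi_k=\mathbb E[\,\cdot\mid X_k]$ be the projection onto it. For $S\subseteq[M]$, put $\mathcal H_S=\sum_{k\in S}\mathcal H_k$, which is closed under our assumptions. Let $f_S$ be the projection of $Y$ onto $\mathcal H_S$, and let $R_S=\|Y-f_S\|^2$. This is the best risk that a client holding $S$ can reach with private encoders and a linear head. One private feature per modality attains it.

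Shared encoders of *width* $\ell$ are tuples $\psi_k\in\mathcal H_k^\ell$ that do not depend on $S$. With concatenation and a linear head, as in [1], the *sharing loss* is

$$
\Delta_S=\min_{\omega}\Big\|Y-\sum_{k\in S}\omega_k^\top\psi_k\Big\|^2-R_S=\min_{\omega}\Big\|f_S-\sum_{k\in S}\omega_k^\top\psi_k\Big\|^2. \tag{1}
$$

The head in (1) is already optimal for the client. Regularizing or coupling the heads therefore cannot reduce $\Delta_S$.

### B. Gaussian Sensing and General Fusion

The lower bounds use *Gaussian models*

$$
X_k=A_k^\top G+\nu_k,\qquad Y=y^\top G,\qquad \|y\|=1, \tag{2}
$$

where the environment $G$ and the noises $\nu_k$ are independent standard Gaussian vectors. The signal-to-noise ratio (SNR) of modality $k$ is the squared operator norm $\|A_k\|^2$. In these models, $R_S$ is the Bayes risk.

We call a scheme *$\ell$-limited* if it is of one of two types:

- **(a)** It has shared encoders of width $\ell$ and linear heads.
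- **(b)** Each $X_k$ is mapped, regardless of $S$ and possibly with independent randomization, to an embedding $Z_k$ with mutual information $I(X_k;Z_k)\le\ell/2$. A client may apply any function to $(Z_k)_{k\in S}$.

In both cases, $\Delta_S$ denotes the risk of the best head minus $R_S$. Type (b) covers the attention fusion of [1] on $d$ coordinates of $b$ bits each, with $\ell=2bd\log2$.

## III. Proposed Constructions

### A. Shared Encoders from Cross-Modal Regressions

For a word $w=(k_1,\dots,k_j)$ over $[M]$, let $x_w=\Pi_{k_1}\cdots\Pi_{k_j}Y$, with $x_\emptyset=Y$. This feature regresses the label on one modality, the result on a second modality, and so on. It is determined by the laws of the pairs $(X_k,Y)$ and $(X_k,X_l)$.

Let $K_S=\sum_{k\in S}\Pi_k$. For a polynomial $q(x)=\sum_{j<n}q_jx^j$,

$$
q(K_S)Y=\sum_{|w|<n}q_{|w|}\,\mathbf 1[\text{all letters of }w\text{ lie in }S]\;x_w. \tag{3}
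$$

We approximate $f_S$ by $K_Sq(K_S)Y$. Keeping every word costs width of order $M^{n-1}$. The following population-level procedure compresses the words, which removes a factor $\log M$ from the exponent in Theorem 1.

> **Algorithm 1: Shared encoders of width $\ell$**
> 1. Form the finite-rank operator $\Gamma=\sum_{|w|<n}|q_{|w|}|\,x_w\otimes x_w$.
> 2. Take its $\ell$ leading eigenvectors $v_1,\dots,v_\ell$, padding with zeros if necessary.
> 3. Set $\psi_k=(\Pi_kv_1,\dots,\Pi_kv_\ell)$ for every modality $k$.
> 4. Let each client fit its own linear head.

### B. A Sheaf on the Encoders

Alternatively, let client $i$ keep a private predictor in the stalk $\mathcal F(i)=\mathcal H_{\mathcal M_i}$. For an edge $e=(i,j)$, define the edge stalk and restriction map by

$$
\mathcal F(e)=\bigoplus_{k\in\mathcal M_i\cap\mathcal M_j}\mathcal H_k,\qquad P_{ij}g=(\Pi_kg)_{k\in\mathcal M_i\cap\mathcal M_j}. \tag{4}
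$$

Neighbors thus compare what their predictions imply on each common modality. The map $P_{ij}$ depends only on the unlabeled input distribution of client $i$. The sheaf Laplacian is given by $\langle g,L_{\mathcal F}g\rangle=\sum_{(i,j)}\|P_{ij}g_i-P_{ji}g_j\|^2$, and its kernel $H^0$ is the space of global sections.

## IV. Theoretical Analysis

Each result uses one of the following assumptions.

**Assumption 1** (noisy sensors). For all $h_k\in\mathcal H_k$, we have $\sum_k\|h_k\|^2\le(1+\kappa)\|\sum_kh_k\|^2$.

**Assumption 2** (weak dependence). For some $\theta\in(0,1)$ and all $h_k\in\mathcal H_k$, we have $\big|\|\sum_kh_k\|^2-\sum_k\|h_k\|^2\big|\le\theta\sum_k\|h_k\|^2$.

Assumption 1 holds whenever the modalities are independent given the environment and $\mathbb E\operatorname{Var}(h_k\mid G)\ge\|h_k\|^2/(1+\kappa)$ for all $h_k\in\mathcal H_k$. Indeed, in that case $\|\sum_kh_k\|^2\ge\sum_k\mathbb E\operatorname{Var}(h_k\mid G)$. Assumption 2 is stronger and implies Assumption 1 with $\kappa=\theta/(1-\theta)$. Neither assumption restricts the label or the input dimensions.

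The analysis rests on three lemmas. The first concerns achievability.

**Lemma 1.** *Let $\mathcal I=[1/(1+\kappa),M]$ under Assumption 1, or $\mathcal I=[1-\theta,1+\theta]$ under Assumption 2. Let $\deg q<n$ and $e_q=\max_{x\in\mathcal I}|1-xq(x)|$.*

*(i) There are encoders of width $M^{n-1}$ with $\Delta_S\le e_q^2\|f_S\|^2$ for all $S$.*

*(ii) Algorithm 1 gives $\sqrt{\Delta_S}\le e_q+\ell^{-1/2}\sum_j|q_j|M^{j+1}$ for all $S$.*

The second lemma replaces arbitrary encoders by matrices. For a Gaussian model, define

$$
\Phi_S(\Omega)=y^\top\Big(I+\sum_{k\in S}A_k\Omega_kA_k^\top\Big)^{-1}y,
$$

so that $R_S=\Phi_S(I)$.

**Lemma 2.** *A Gaussian model with all SNRs at most $\kappa$ satisfies Assumption 1. For every $\ell$-limited scheme in a Gaussian model, there are matrices $0\preceq\Omega_k\preceq I$ with $\operatorname{tr}\Omega_k\le\ell$ such that $\Delta_S\ge\Phi_S(\Omega)-\Phi_S(I)$ for all $S$.*

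The third lemma evaluates this bound when the model, as seen by one client, is a resistive ladder. Single out one modality, called the *hub* and indexed by $0$. We say that $S\ni0$ *reduces to a ladder* with positive shunts $\mu_0,\dots,\mu_n$, resistances $\rho_1,\dots,\rho_n$, load $\tau$ and unit direction $\eta_S$ if there is a linear map $v\mapsto r(v)$ on $\mathbb R^{n+1}$ with the following properties. Its range contains $y$ and is invariant under $\sum_{k\in S}A_kA_k^\top$. Moreover, $y^\top r=v_0$, $A_0^\top r=\sqrt\tau\,v_n\eta_S$, and

$$
\|r\|^2+\sum_{k\in S\setminus\{0\}}\|A_k^\top r\|^2=\mathsf E(v):=\sum_{j=0}^n\mu_jv_j^2+\sum_{j=1}^n\frac{(v_{j-1}-v_j)^2}{\rho_j}.
$$

With $\mathsf S(\rho)=\left(\begin{smallmatrix}1&\rho\\0&1\end{smallmatrix}\right)$ and $\mathsf P(\mu)=\left(\begin{smallmatrix}1&0\\\mu&1\end{smallmatrix}\right)$, the chain matrix of the ladder is

$$
\begin{pmatrix}a&b\\c&d\end{pmatrix}=\mathsf P(\mu_0)\mathsf S(\rho_1)\mathsf P(\mu_1)\cdots\mathsf S(\rho_n)\mathsf P(\mu_n).
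$$

**Lemma 3.** *Suppose $S$ reduces to a ladder and $0\preceq\Omega_k\preceq I$. Put $\sigma_S=\eta_S^\top\Omega_0\eta_S$ and $F(\sigma)=(a+b\tau\sigma)/(c+d\tau\sigma)$. Then $\Phi_S(I)=F(1)$ and $\Phi_S(\Omega)\ge F(\sigma_S)$. Consequently,*

$$
\Phi_S(\Omega)-\Phi_S(I)\ge\frac{\tau(1-\sigma_S)}{(c+d\tau\sigma_S)(c+d\tau)}. \tag{5}
$$

*Proof.* Lemmas 1–3 are proved in Appendix A. ∎

We now state the main result. Let $\ell^\star(N,M,\kappa,\varepsilon)$ be the least $\ell$ such that, for every distribution satisfying Assumption 1 and all sets $\mathcal M_1,\dots,\mathcal M_N$, some encoders of width $\ell$ achieve $\max_i\Delta_{\mathcal M_i}\le\varepsilon$.

**Theorem 1** (arbitrary modality sets). *Let $\kappa\ge1$, $0<\varepsilon\le1/2$ and $\Lambda=\min\{M,\sqrt{\kappa M}\log(1/\varepsilon)\}$. For an absolute constant $C$,*

$$
\frac1{100}\min\big\{N,\,2^{\lfloor\Lambda/210\rfloor}\big\}\;\le\;\ell^\star(N,M,\kappa,\varepsilon)\;\le\;\min\big\{N,\,e^{C\Lambda}\big\}.
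$$

*For $\Lambda\ge210$, the lower bound is witnessed by a Gaussian model and holds for all $\ell$-limited schemes.*

*Proof.* See Appendix B. ∎

Appendix B also shows that the average loss can be arbitrarily close to $1$. In that case private encoders predict the label almost perfectly, while narrow shared encoders barely improve on predicting zero.

Next, let $S$ contain each modality independently with probability $p$. Let $\mathcal L(M,\ell)$ be the supremum, over distributions satisfying Assumption 1, of $\inf_\psi\mathbb E_S\Delta_S$ at width $\ell$.

**Theorem 2** (independent availability). *Fix $\kappa>0$ and $p\in(0,1)$. As the integer $t$ tends to infinity, both $\sup_M\mathcal L(M,M^t)$ and $\liminf_{M\to\infty}\mathcal L(M,M^t)$ equal*

$$
\exp\left(-(4+o(1))\sqrt{\frac{t}{(1-p)\kappa}}\right).
$$

*The lower bound holds in Gaussian models for all $M^t$-limited schemes.*

*Proof.* See Appendix C. ∎

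Equivalently, the least exponent $t$ that guarantees loss $\varepsilon$ for all $M$ is asymptotic to $(1-p)\kappa\log^2(1/\varepsilon)/16$. The superpolynomial width in Theorem 1 thus comes from correlated availability, as when sensors are deployed in bundles.

For the third regime, let $\mathcal R(M,\ell)$ be the supremum, over distributions satisfying Assumption 2, of $\inf_\psi\max_S\Delta_S/\|f_S\|^2$, with $0/0=0$. This is the fraction of explainable variance lost to sharing. Let $\mathcal T_n$ be the Chebyshev polynomial of the first kind.

**Theorem 3** (weak dependence). *Fix $\theta\in(0,1)$ and $n\ge1$. If $\ell_M\ge M^{n-1}$ and $\ell_M=o(M^n)$, then*

$$
\lim_{M\to\infty}\mathcal R(M,\ell_M)=\frac1{\mathcal T_n(1/\theta)^2}.
$$

*The upper bound holds for every $M$. The lower bound holds in Gaussian models for all $\ell_M$-limited schemes.*

*Proof.* See Appendix D. ∎

For $n=1$, the value $\theta^2$ is attained by $\psi_k=\mathbb E[Y\mid X_k]$, and no width $o(M)$ improves on it. Width $M$ lowers the loss to $\theta^4/(2-\theta^2)^2$, where it stays until the width is of order $M^2$.

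Finally, let $\mathcal G_k$ be the subgraph induced by the clients holding modality $k$. Let $\lambda_*$ be the smallest algebraic connectivity among those $\mathcal G_k$ with at least two vertices.

**Theorem 4** (sheaf coupling). *Suppose Assumption 1 holds and every $\mathcal G_k$ is nonempty and connected. For the sheaf (4):*

*(i) The optimal predictors $(f_{\mathcal M_i})_i$ form a global section.*

*(ii) The rule $u_k=\Pi_kg_i$, for any client $i$ holding $k$, is a bijection from $H^0$ to $\bigoplus_k\mathcal H_k$. The section with coordinates $(u_k)$ gives client $i$ excess risk at most $(1+\kappa)\sum_{k\in\mathcal M_i}\|u_k-\Pi_kY\|^2$.*

*(iii) For all $g$, $\langle g,L_{\mathcal F}g\rangle\ge\frac{\lambda_*}{1+\kappa}\operatorname{dist}(g,H^0)^2$.*

*Proof.* See Appendix E. ∎

Theorem 4 is an elementary sheaf form of the normal equations [12], which are also used for block-missing linear regression [18]. Its interest lies in the comparison with Theorem 1. Under equality of encoders, neighbors may have to agree on $e^{\Omega(\sqrt M)}$ features of a modality. Under (4), they agree on one and lose nothing. The dependence between modalities is then carried by the restriction maps, which require no labels.

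## V. Case Studies

The following two scenarios supply the lower bounds. In both, a client needs just one feature of the hub, but that feature depends on its whole modality set.

### A. Scenario I: Sensors on a Subset Lattice

*1) Scenario description.* Fix $\gamma>0$ and integers with $2\le2n\le s\le m$. Index the coordinates of $G$ by the sets $T\subseteq[m]$ with $|T|\le n$, and let $y=e_\emptyset$. Put

$$
\delta_0=1,\qquad\delta_j=\frac1{\sqrt{\gamma j}},\qquad\alpha_j^2=\frac1{\delta_j\delta_{j-1}(s-j+1)}\qquad(1\le j\le n).
$$

For $k\in[m]$, the matrix $A_k$ has one column $\alpha_{|T|}e_{T\setminus\{k\}}-\sqrt\gamma\,e_T$ for each $T\ni k$. The hub matrix $A_0$ has columns $\sqrt\gamma\,e_T$ for $|T|=n$. Within each matrix the columns have disjoint supports, so every SNR is at most

$$
\gamma+\max\{1,\gamma\}\frac{n}{s-n+1}. \tag{6}
$$

*2) Reduction to a ladder.* Let $S=\{0\}\cup B$ with $B\subseteq[m]$ and $|B|\ge n$. Define

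$$
r(v)=\sum_{j=0}^n\sqrt{\delta_j\Big/\tbinom sj}\;v_j\sum_{T\subseteq B,\,|T|=j}e_T,\qquad w_j=\tbinom{|B|}j\Big/\tbinom sj.
$$

For $k\in B$, the entry of $A_k^\top r$ indexed by $T$ vanishes unless $T\subseteq B$. If $T\subseteq B$ and $|T|=j$, the identities $(s-j+1)\binom s{j-1}=j\binom sj$ and $\gamma=1/(j\delta_j^2)$ show that it equals

$$
(v_{j-1}-v_j)\Big/\sqrt{j\delta_j\tbinom sj}.
$$

There are $j\binom{|B|}j$ such pairs $(k,T)$. The range of $r$ consists of the vectors that are supported on subsets of $B$ and invariant under permutations of $B$. The same calculation shows that $\sum_{k\in S}A_kA_k^\top$ preserves this range. Hence $S$ reduces to a ladder with

$$
\mu_j=w_j\delta_j,\qquad\rho_j=\frac{\delta_j}{w_j},\qquad\tau=w_n\sqrt{\frac\gamma n},\qquad\eta_S=\tbinom{|B|}n^{-1/2}\big(\mathbf 1[T\subseteq B]\big)_{|T|=n}. \tag{7}
$$

*3) Resulting loss.* If $|B|=s$, then every $w_j$ equals $1$. The row $(c,d)$ starts at $(1,1)$, and each factor $\mathsf S(\delta_j)\mathsf P(\delta_j)$ multiplies its larger entry by at most $1+\delta_j+\delta_j^2$. Thus

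$$
c,d\le D:=\prod_{j=1}^n(1+\delta_j+\delta_j^2). \tag{8}
$$

Put $\lambda=\sqrt{n/\gamma}=1/\tau$. Since $\sum_{j\ge1}\delta_j\le2\lambda$, we have $D\le e^{4\lambda}$. Also, $\tau/(1+\tau)\ge e^{-\lambda}$. Therefore (5) gives

$$
\Phi_S(\Omega)-\Phi_S(I)\ge e^{-9\lambda}\,\frac{1-\sigma_S}{1+\sigma_S/\lambda}. \tag{9}
$$

The last fraction is nonnegative and at least $1-(1+1/\lambda)\sigma_S$.

### B. Scenario II: Layers of Weakly Dependent Sensors

*1) Scenario description.* Let $m$ be even and $\gamma=\theta/(1-\theta)$. Put $u=m^{-1/2}(1,\dots,1)\in\mathbb R^m$ and $E_j=(u^\perp)^{\otimes j}$, with $E_0=\mathbb R$. The environment is $(G_0,\dots,G_n)\in\bigoplus_jE_j$, and $Y=G_0$. For $0\le j<n$, layer $j$ observes

$$
\sqrt\gamma\,(u\otimes G_j-G_{j+1})+\text{noise}\;\in\;\mathbb R^m\otimes E_j.
$$

Its $m$ slices along the first factor are $m$ separate modalities. The hub observes $\sqrt\gamma\,G_n$ plus noise.

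The vector $u\otimes G_j-G_{j+1}$ is standard Gaussian, so $A_k^\top A_k=\gamma I$ for every $k$. The stacked matrix $A=[A_k]_k$ satisfies

$$
\|A^\top r\|^2=\gamma\sum_{j<n}\big(\|r_j\|^2+\|r_{j+1}\|^2\big)+\gamma\|r_n\|^2\le2\gamma\|r\|^2.
$$

Hence $A^\top A=\gamma(I+J)$, where $\|J\|\le1$ and $J$ has zero diagonal blocks. The standardized modalities have joint covariance $I+\theta J$.

*2) Reduction to a ladder.* Let $S$ consist of the hub, one modality of layer $0$, and half of the modalities of every other layer. The fractions present are $p_0=1/m$ and $p_j=1/2$ for $j\ge1$. Write the normalized indicator vector of those present in layer $j$ as $s_j=\sqrt{p_j}\,u+\sqrt{1-p_j}\,\xi_j$, where $\xi_j\perp u$ is a unit vector. Set $\eta_0=1$ and $\eta_{j+1}=\xi_j\otimes\eta_j$.

For $r=\sum_jx_j\eta_j$, the part of $A^\top r$ on the present modalities of layer $j$ is

$$
\sqrt\gamma\,\big(\sqrt{p_j}\,x_j-\sqrt{1-p_j}\,x_{j+1}\big)\,s_j\otimes\eta_j.
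$$

Conversely, $A$ maps $s_j\otimes\eta_j$ to $\sqrt\gamma(\sqrt{p_j}\,\eta_j-\sqrt{1-p_j}\,\eta_{j+1})$. So the span of the $\eta_j$ is invariant. Taking $x_0=v_0$ and $x_j=v_j/\sqrt{m-1}$ for $j\ge1$ yields a ladder with $\eta_S=\eta_n$ and

$$
\mu_0=1,\quad\mu_j=\frac1{m-1}\ (j\ge1),\quad\rho_1=\frac m\gamma,\quad\rho_j=\frac{2(m-1)}\gamma\ (j\ge2),\quad\tau=\frac\gamma{m-1}. \tag{10}
$$

## VI. Conclusion

We determined the width that shared encoders need when clients hold different modalities. At fixed noise level and accuracy, it is exponential in $\sqrt M$ for arbitrary modality sets and polynomial under independent availability. Under weak dependence, the loss follows an exact staircase. Coupling the heads cannot repair this loss, whereas a sheaf on the encoders avoids it.

The results concern worst-case distributions, population risk and the squared loss. They matter most for systems with many high-dimensional sensing sources. With at most three modalities, as in the experiments of [1], width four per output already gives zero sharing loss. The sharp constant in the exponent of Theorem 1, the extension to cross-entropy, and the sample cost of learning the maps (4) remain open.

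## Appendix

### A. Proofs of Lemmas

We use the Hermite expansion in the following form [19]. Let $X$ and $X'$ be jointly Gaussian standard vectors with cross-covariance $Q$. Centered square-integrable functions $h(X)$ and $h'(X')$ correspond isometrically to sequences of symmetric tensors $(a_j)_{j\ge1}$ and $(a'_j)_{j\ge1}$, and

$$
\mathbb E[h(X)h'(X')]=\sum_{j\ge1}\langle a_j,Q^{\otimes j}a_j'\rangle. \tag{11}
$$

In particular, $\|\mathbb E[h(X)\mid X']\|\le\|Q\|\,\|h\|$.

*1) Proof of Lemma 1.* Let $\Sigma_S:\bigoplus_{k\in S}\mathcal H_k\to\mathcal H_S$ be summation. By the assumption and Cauchy–Schwarz, $\Sigma_S^*\Sigma_S$ has spectrum in $\mathcal I$. So $\mathcal H_S$ is closed and $\Sigma_S$ is an isomorphism. The operator $K_S=\Sigma_S\Sigma_S^*$ has spectrum in $\mathcal I$ on $\mathcal H_S$ and vanishes on its orthogonal complement. Therefore

$$
\|f_S-K_Sq(K_S)Y\|\le e_q\|f_S\|. \tag{12}
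$$

For (i), fix $k\in S$. By (3), $\Pi_kq(K_S)Y$ is an $\mathcal H_k$-valued multilinear polynomial of degree less than $n$ in the other $M-1$ availability indicators. Let $\psi_k$ list its coefficients. There are at most $\sum_{j<n}\binom{M-1}j\le M^{n-1}$ of them, and a linear head reproduces $K_Sq(K_S)Y$.

For (ii), put $W=\sum_j|q_j|M^j$. Since $\|x_w\|\le1$, we have $\operatorname{tr}\Gamma\le W$. Every unit vector $e$ orthogonal to $v_1,\dots,v_\ell$ thus satisfies $\langle e,\Gamma e\rangle\le W/\ell$. By (3) and Cauchy–Schwarz,

$$
|\langle e,q(K_S)Y\rangle|\le\sum_w|q_{|w|}|\,|\langle e,x_w\rangle|\le\sqrt{W\langle e,\Gamma e\rangle}\le W/\sqrt\ell.
$$

So $q(K_S)Y$ lies within $W/\sqrt\ell$ of some $v\in\operatorname{span}(v_1,\dots,v_\ell)$. A linear head produces $K_Sv=\sum_{k\in S}\Pi_kv$. Now combine $\|K_S\|\le M$ with (12). ∎

*2) Proof of Lemma 2.* The whitened $X_k$ has cross-covariance $(I+A_k^\top A_k)^{-1/2}A_k^\top$ with $G$, whose squared norm is at most $\kappa/(1+\kappa)$. By (11), $\mathbb E\operatorname{Var}(h_k\mid G)\ge\|h_k\|^2/(1+\kappa)$. This gives Assumption 1.

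For the second claim, we construct $\Omega_k$ and, for every $S$ and $r$, a variable $V$ that is orthogonal to all predictions of the scheme and satisfies

$$
\mathbb E[VY]=y^\top r,\qquad\mathbb EV^2=r^\top\Big(I+\sum_{k\in S}A_k\Omega_kA_k^\top\Big)r. \tag{13}
$$

By Cauchy–Schwarz, the risk is then at least $(y^\top r)^2/\mathbb EV^2$. The maximum of this ratio over $r$ is $\Phi_S(\Omega)$.

For type (a), project each coordinate of $\psi_k$ onto the linear functions of $X_k$, obtaining functions $w^\top X_k$. Let $\Omega_k$ be the orthogonal projector onto the span of these $\ell$ vectors $w$. Set $V=r^\top G-\sum_{k\in S}r^\top A_k\Omega_k\nu_k$, which satisfies (13). For $k\in S$,

$$
\mathbb E[Vw^\top X_k]=r^\top A_k(I-\Omega_k)w=0.
$$

Since $\mathbb E[V\mid X_k]$ is linear in $X_k$, the variable $V$ is also orthogonal to the remainder of each coordinate.

For type (b), put $\hat\nu_k=\mathbb E[\nu_k\mid G,Z_k]$ and $\Omega_k=\mathbb E\hat\nu_k\hat\nu_k^\top\preceq I$. A law with mean $x$ has relative entropy at least $\|x\|^2/2$ from the standard Gaussian. Hence

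$$
\operatorname{tr}\Omega_k\le2I(\nu_k;G,Z_k)=2I(X_k;Z_k\mid G)\le2I(X_k;Z_k)\le\ell,
$$

where we used the Markov chain $G\to X_k\to Z_k$. The Gaussian variable $V'=r^\top G-\sum_{k\in S}r^\top A_k\nu_k$ is uncorrelated with $(X_k)_{k\in S}$, so it is independent of $Z_S=(Z_k)_{k\in S}$. Given $G$, the pairs $(\nu_k,Z_k)$ are independent. Therefore

$$
V=\mathbb E[V'\mid G,Z_S]=r^\top G-\sum_{k\in S}r^\top A_k\hat\nu_k
$$

is orthogonal to every square-integrable function of $Z_S$. Given $G$, the $\hat\nu_k$ are independent and centered, which proves (13). ∎

*3) Proof of Lemma 3.* Eliminate $v_n,\dots,v_1$ in turn. A shunt $\mu$ changes a terminal coefficient $x$ to $x+\mu$, and minimizing across a resistance $\rho$ changes it to $x/(1+\rho x)$. These are the projective actions of $\mathsf P(\mu)$ and $\mathsf S(\rho)$ on $(1,x)^\top$. Thus

$$
\min_{v_0=1}\{\mathsf E(v)+xv_n^2\}=\frac{c+dx}{a+bx}\qquad(x\ge0). \tag{14}
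$$

For a positive definite matrix $H$, we have $y^\top H^{-1}y=\max_r(y^\top r)^2/(r^\top Hr)$, attained at $r=H^{-1}y$. Restricting to $r=r(v)$ and using $\Omega_k\preceq I$ for $k\ne0$ gives $\Phi_S(\Omega)\ge F(\sigma_S)$. When every $\Omega_k=I$, the maximizer lies in the invariant range of $r$, so $\Phi_S(I)=F(1)$. Finally, $ad-bc=1$ gives (5). ∎

### B. Proof of Theorem 1

*Upper bound.* Let $\psi_k$ list the $\mathcal H_k$-components of the predictors $f_{\mathcal M_i}$. This gives zero loss at width $\min\{N,2^{M-1}\}$. It remains to treat $M\ge2$ and obtain width $e^{C\sqrt{\kappa M}\log(1/\varepsilon)}$.

Put $\alpha=1/((1+\kappa)M)\le1/4$ and $n=\lceil\log(4/\sqrt\varepsilon)/(2\sqrt\alpha)\rceil$. Define $q$ by

$$
1-xq(x)=P(x):=\mathcal T_n\Big(\frac{1+\alpha-2x/M}{1-\alpha}\Big)\Big/\mathcal T_n\Big(\frac{1+\alpha}{1-\alpha}\Big).
$$

The denominator is at least $\frac12e^{2n\sqrt\alpha}$, so $e_q\le\sqrt\varepsilon/2$. All roots of $P$ are positive, so its coefficients alternate in sign. Consequently,

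$$
\sum_j|q_j|M^{j+1}\le P(-M)\le\mathcal T_n(13/3)\le9^n.
$$

By Lemma 1(ii), width $\lceil4\cdot81^n/\varepsilon\rceil$ gives $\Delta_S\le\varepsilon$ for every $S$. Its logarithm is $O(\sqrt{\kappa M}\log(1/\varepsilon))$.

*Lower bound.* Put $L=\log(1/\varepsilon)$ and $n=\lfloor\Lambda/210\rfloor$. If $n=0$, it suffices to note that independent modalities with $Y=X_1$ force $\ell^\star\ge1$. Otherwise, take Scenario I with

$$
s=2n,\qquad m=32n,\qquad\gamma=\max\{1,\,324n/L^2\}.
$$

By (6), every SNR is at most $2\gamma$. Replace each modality, including the hub, by a bundle of $\beta=\lceil2\gamma/\kappa\rceil$ sensors with matrix $A_k/\sqrt\beta$ and independent noises. Each sensor has SNR at most $\kappa$, and their number is

$$
(32n+1)\beta\le33n\Big(2+\frac{648n}{\kappa L^2}\Big)\le\Big(\frac{66}{210}+\frac{21384}{210^2}\Big)M\le M.
$$

Any remaining modalities are pure noise. Clients will hold whole bundles. For such clients, $\Phi_S$ equals its value in the original model with $\Omega_k$ averaged over bundle $k$. These averages still lie between $0$ and $I$ and have trace at most $\ell$.

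We next choose $2n$-subsets of $[m]$ whose pairwise intersections have fewer than $n$ elements. Each chosen set excludes at most $\binom{2n}n\binom{m-n}n$ sets. A greedy choice therefore yields at least

$$
\frac{\binom m{2n}}{\binom{2n}n\binom{m-n}n}=\frac{\binom mn}{\binom{2n}n^2}\ge\frac{32^n}{16^n}=2^n
$$

sets. Assign distinct ones, together with the hub, to $N'=\min\{N,2^n\}$ clients. No two of these sets share an $n$-subset, so the directions $\eta_S$ in (7) are orthonormal. The corresponding $\sigma_S$ thus sum to at most $\operatorname{tr}\Omega_0\le\ell$.

Here $\lambda=\min\{\sqrt n,L/18\}$, so $e^{-9\lambda}\ge\sqrt\varepsilon$ and $1/\lambda\le26$. Lemma 2 and (9) give $\Delta_S\ge\sqrt\varepsilon(1-27\sigma_S)$. If every client has loss at most $\varepsilon$, then each $\sigma_S\ge(1-\sqrt\varepsilon)/27>1/100$. Hence $\ell\ge N'/100$. ∎

*Loss close to one.* Fix $\lambda\in(0,1]$ instead, and take $\gamma=n/\lambda^2$ with $1\le n\le\min\{M/66,\lambda\sqrt{\kappa M}/12\}$. The same construction uses at most $M$ sensors. For $N=2^n$ clients, (9) shows that the average loss is at least $e^{-9\lambda}(1-(1+1/\lambda)\ell/N)$. This approaches $1$ when $\lambda$ is small and $\ell=o(N)$.

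### C. Proof of Theorem 2

*Upper bound.* We show that the optimal private features have small high-degree Fourier components as functions of the availability pattern.

Let $z_k=\mathbf 1[k\in S]$, $\chi_k=(z_k-p)/\sqrt{p(1-p)}$ and $\chi_T=\prod_{k\in T}\chi_k$. The $\chi_T$ are orthonormal. Consider tuples $g=(g_k)$ of the form

$$
g_k=\sum_{T\not\ni k}\chi_T\,g_{k,T},\qquad g_{k,T}\in\mathcal H_k,
$$

and put $\mathcal Ag=\sum_kz_kg_k$. Below, norms and inner products of $z$-dependent quantities include expectation over $z$. Write $g^{(j)}$ for the part of $g$ with $|T|=j$. The degree-$j$ part of $\mathcal Ag$ is $U_j(g)+V_j(g)$, where

$$
U_j(g)=p\sum_kg_k^{(j)},\qquad V_j(g)=\sqrt{p(1-p)}\sum_k\chi_kg_k^{(j-1)},\qquad V_0=0.
$$

*Step 1: coupling between adjacent degrees.* By Assumption 1, the quadratic form $\|\sum_kh_k\|^2-\sum_k\|h_k\|^2/(1+\kappa)$ is positive semidefinite. Its value on a sum of $j$ blocks is thus at most $j$ times the sum of its values on the blocks. For $|T|=j$, this reads

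$$
\Big\|\sum_{k\in T}h_k\Big\|^2\le\frac{1+\kappa j}{1+\kappa}\sum_{k\in T}\|h_k\|^2. \tag{15}
$$

Define

$$
\kappa_j=(1-p)(1+\kappa j),\qquad x_j^2=\frac p{1+\kappa}\sum_k\|g_k^{(j-1)}\|^2,\qquad y_j=\|U_j(g)+V_j(g)\|.
$$

Applying (15) to each Fourier coefficient gives $\|V_j(g)\|^2\le\kappa_jx_j^2$. Writing $U_j=(U_j+V_j)-V_j$, we obtain

$$
|\langle U_j(g),V_j(g)\rangle|\le\kappa_jx_j^2+\sqrt{\kappa_j}\,x_jy_j. \tag{16}
$$

Since $g_k$ does not depend on $z_k$, Assumption 1 gives $\sum_jx_j^2\le\|\mathcal Ag\|^2$. Orthogonality gives $\sum_jy_j^2\le\|\mathcal Ag\|^2$.

*Step 2: an energy identity.* Let $h_k$ be the $\mathcal H_k$-component of $f_{S\cup\{k\}}$. Then $\mathcal Ah=f_S$, and $\langle\mathcal Ah,\mathcal Ag\rangle=\langle Y,\mathcal Ag\rangle$ for every $g$. For a real sequence $\phi$, write $\phi h=\sum_j\phi_jh^{(j)}$. Since $Y$ has degree zero,

$$
\langle\mathcal Ah,\mathcal A\phi^2h\rangle=\langle Y,\mathcal A\phi^2h\rangle=\phi_0^2\langle Y,\mathcal Ah\rangle=\phi_0^2\|\mathcal Ah\|^2.
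$$

Subtracting this from $\|\mathcal A\phi h\|^2$, degree by degree, yields

$$
\|\mathcal A\phi h\|^2=\phi_0^2\|\mathcal Ah\|^2-\sum_{j\ge1}(\phi_j-\phi_{j-1})^2\langle U_j(h),V_j(h)\rangle. \tag{17}
$$

*Step 3: growing weights.* Fix $\zeta\in(0,1/2)$. Put $d_j=(1-2\zeta)/\kappa_j$ if $\kappa_j\ge\zeta^{-2}$, and $d_j=0$ otherwise. Define a nondecreasing sequence by $\phi_0=1$ and $(\phi_j-\phi_{j-1})^2=d_j\phi_j\phi_{j-1}$. For $g=\phi h$, we have $\langle U_j(g),V_j(g)\rangle=\phi_j\phi_{j-1}\langle U_j(h),V_j(h)\rangle$. So (16) and (17) give

$$
\|\mathcal Ag\|^2\le1+(1-2\zeta)\sum_jx_j^2+\zeta\sum_jx_jy_j\le1+(1-\zeta)\|\mathcal Ag\|^2.
$$

All sums are finite, and hence $\|\mathcal Ag\|^2\le1/\zeta$.

*Step 4: truncation.* Let $\psi_k$ list the coefficients $h_{k,T}$ with $|T|\le t$. There are at most $M^t$ of them, and a linear head produces $\mathcal A\sum_{j\le t}h^{(j)}$. Apply (17) to the sequence $\mathbf 1[j>t]$, and then apply (16) to $g$:

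$$
\mathbb E_S\Delta_S\le|\langle U_{t+1}(h),V_{t+1}(h)\rangle|\le\frac{\kappa_{t+1}+\sqrt{\kappa_{t+1}}}{\zeta\,\phi_t^2}.
$$

Since $\log(\phi_j/\phi_{j-1})=2\operatorname{arsinh}(\sqrt{d_j}/2)$, we have $\log\phi_t\sim2\sqrt{(1-2\zeta)t/((1-p)\kappa)}$. The bound depends on neither $M$ nor the distribution. Letting $\zeta\downarrow0$ proves the upper bound.

*Lower bound.* Fix $t$ and $\gamma<\kappa$. Take Scenario I with

$$
m=M-1,\qquad s=\lceil pm\rceil,\qquad n=\big\lceil(t+t^{2/3})/(1-p)\big\rceil.
$$

By (6), all SNRs are at most $\kappa$ for large $M$. Let $\pi_i=\binom ni(1-p)^ip^{n-i}$. By Chebyshev's inequality, $\sum_{i\le t}\pi_i\le1/2$ for large $t$.

Let $B=S\setminus\{0\}$, and define $\tilde\eta_T=\mathbf 1[T\subseteq B]\big/\sqrt{p^n\binom mn}$ for $|T|=n$. Expanding $p^{-|T\cap T'|}$ binomially gives $\mathbb E\tilde\eta\tilde\eta^\top=\sum_{i=0}^n\Gamma_i$, where

$$
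(\Gamma_i)_{T,T'}=p^{n-i}(1-p)^i\tbinom{|T\cap T'|}i\Big/\tbinom mn.
$$

Each $\Gamma_i$ is positive semidefinite, because $\binom{|T\cap T'|}i$ counts common $i$-subsets. Its trace is $\pi_i$. Its row sums equal $\pi_i\binom{m-i}{n-i}/\binom mn\le\pi_i(n/m)^i$, which bounds its norm. Use $\Omega_0\preceq I$ for $i\le t$ and $\operatorname{tr}\Omega_0\le M^t$ for $i>t$. As $M\to\infty$,

$$
\mathbb E\,\tilde\eta^\top\Omega_0\tilde\eta\le\tfrac12+M^t(n/m)^{t+1}=\tfrac12+o(1).
$$

The law of large numbers gives $\|\tilde\eta\|\to1$ and $w_j\to1$ in probability. On the event $|B|\ge n$, whose probability tends to one, $\tilde\eta=\|\tilde\eta\|\eta_S$. Setting $\sigma_S=1$ off this event, we get $\mathbb E\sigma_S\le1/2+o(1)$, uniformly over schemes.

The hub is present with probability $p$, independently of $B$, and the ladder parameters are continuous in $w$. Lemma 2, (5) and (8) therefore give

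$$
\mathbb E_S\Delta_S\ge\frac{p\,\tau}{2D^2(1+\tau)^2}-o(1),\qquad\tau=\sqrt{\gamma/n}.
$$

Moreover, $\log D\le\sum_{j\ge1}(\delta_j+\delta_j^2)\le2\sqrt{n/\gamma}+(1+\log n)/\gamma$. Letting $M\to\infty$ and then $\gamma\uparrow\kappa$ leaves the lower bound $\exp(-4\sqrt{n/\kappa}-O(\log n))$. Since $n\sim t/(1-p)$, the theorem follows. ∎

### D. Proof of Theorem 3

*Upper bound.* Apply Lemma 1(i) with $1-xq(x)=\mathcal T_n((1-x)/\theta)/\mathcal T_n(1/\theta)$.

*Lower bound.* Take Scenario II with the largest even $m$ such that $nm+1\le M$. Any remaining modalities are independent noise.

We first check Assumption 2. By (11), the cross terms of $\|\sum_kh_k\|^2$ in Hermite degree $j$ are given by the block matrix $\theta^j[J_{kl}^{\otimes j}]_{k,l}$. This is a principal submatrix of $\theta^jJ^{\otimes j}$, so its norm is at most $\theta$. Summing over $j$ gives the assumption.

Now choose the present modalities uniformly and independently in each layer. By symmetry, $\mathbb E\xi_j\xi_j^\top=I_{u^\perp}/(m-1)$, so $\mathbb E\eta_n\eta_n^\top=(m-1)^{-n}I$. For every $\ell_M$-limited scheme, some $S$ therefore has $\sigma_S\le\ell_M/(m-1)^n=o(1)$.

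By (10), $1/F(\sigma)=1+\mathcal Y_m(\sigma)/(m-1)$. Here $\mathcal Y_m(\sigma)$ is the value of (14) at $x=\gamma\sigma$ for the ladder with $\mu_0=0$, all other shunts equal to $1$, $\rho_1=m/((m-1)\gamma)$, and all other resistances equal to $2/\gamma$. As $m\to\infty$, it converges uniformly on $[0,1]$ to the value $\mathcal Y(\sigma)$ for $\rho_1=1/\gamma$. Since $\|f_S\|^2=1-F(1)$, Lemmas 2 and 3 give

$$
\frac{\Delta_S}{\|f_S\|^2}\ge1-\frac{1-F(\sigma_S)}{1-F(1)}=1-\frac{\mathcal Y(0)}{\mathcal Y(1)}+o(1).
$$

Let $\mathsf K$ be the limiting chain matrix, and let $\mathsf B=\mathsf S(1/\gamma)\mathsf P(1)\mathsf S(1/\gamma)$. Then

$$
\mathsf K\,\mathsf S(1/\gamma)=\mathsf B^n=:\begin{pmatrix}a'&b'\\c'&d'\end{pmatrix}.
$$

The columns of $\mathsf S(1/\gamma)$ are proportional to $(1,0)^\top$ and $(1,\gamma)^\top$. Hence $\mathcal Y(0)=c'/a'$ and $\mathcal Y(1)=d'/b'$.

The matrix $\mathsf B$ has determinant $1$, and both of its diagonal entries equal $1+1/\gamma=1/\theta$. By Cayley–Hamilton, the diagonal entries of its powers obey the Chebyshev recurrence, so $a'=d'=\mathcal T_n(1/\theta)$. Consequently,

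$$
1-\frac{\mathcal Y(0)}{\mathcal Y(1)}=\frac{a'd'-b'c'}{a'd'}=\frac1{\mathcal T_n(1/\theta)^2}.\qquad∎
$$

### E. Proof of Theorem 4

For $k\in\mathcal M_i$, we have $\Pi_kf_{\mathcal M_i}=\Pi_kY$, which does not depend on $i$. This proves (i).

By the proof of Lemma 1, $\Sigma_S^*:g\mapsto(\Pi_kg)_{k\in S}$ is an isomorphism from $\mathcal H_S$ onto $\bigoplus_{k\in S}\mathcal H_k$, and

$$
\|g\|^2\le(1+\kappa)\sum_{k\in S}\|\Pi_kg\|^2\qquad(g\in\mathcal H_S). \tag{18}
$$

Since each $\mathcal G_k$ is connected, $(g_i)$ is a global section exactly when $\Pi_kg_i$ is the same for all clients holding $k$. This gives the bijection in (ii). The excess risk equals $\|g_i-f_{\mathcal M_i}\|^2$, which (18) bounds as claimed.

For (iii), let $u_k$ be the average of $\Pi_kg_i$ over $\mathcal G_k$, and let $\bar g$ be the section with these coordinates. The Poincaré inequality on each $\mathcal G_k$, followed by (18), gives

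$$
\langle g,L_{\mathcal F}g\rangle\ge\lambda_*\sum_i\sum_{k\in\mathcal M_i}\|\Pi_kg_i-u_k\|^2\ge\frac{\lambda_*}{1+\kappa}\sum_i\|g_i-\bar g_i\|^2.\qquad∎
$$
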